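# Spectral Splitting Mechanism: The Optimal Precision Budget under Matrix-Valued Query

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix-variate Gaussian (MVG) mechanism answers a matrix-valued query without bias and with prescribed row and column covariances. Its privacy theorem gives a sufficient condition on these covariances, and later work found the exact condition for Gaussian noise. We determine which covariances *any* unbiased private mechanism can attain. The answer is a precision budget that depends on the singular values of the query. It is attained by a new mechanism, *spectral splitting*, which contains the exactly calibrated MVG mechanism as a special case and also allows $\delta=0$. For $\epsilon\le1$ and $\delta\le(\epsilon/10)^3$, the budget is necessary up to a universal constant. For $n\times n$ queries with sensitivity $s$ and nuclear norm at most $\gamma$, the optimal variance under pure privacy has order $\min\{\gamma^2,\gamma s\sqrt n,n^2s^2\}/\epsilon^2$, up to $\sqrt n$ times smaller than that of existing unbiased mechanisms. We also show that on datasets of $N$ records, every query of Frobenius norm at most $\gamma$ has an unbiased, purely private release with variance $O(\gamma s\ln(eN/\epsilon)/\epsilon^2)$.

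## 1 Introduction

Chanyaswad, Dytso, Poor and Mittal [1] release a query $f(X)\in\mathbb R^{m\times n}$ by adding Gaussian noise with row covariance $\Sigma$ and column covariance $\Psi$. Their main theorem guarantees $(\epsilon,\delta)$-differential privacy when $\|\Sigma^{-1}\|_F\|\Psi^{-1}\|_F$ is below a threshold. The threshold depends on $\epsilon$, $\delta$, the dimensions, the sensitivity $s$, and a bound $\gamma$ on $\|f(X)\|_F$. They interpret it as a *precision budget* to be divided among directions.

The exact analysis of Gaussian noise [2, 3] removes this structure. Only the largest precision matters, and neither $\gamma$ nor the matrix shape plays a role. That analysis is tight, so further progress needs a different mechanism.

We keep the accuracy guarantee of the MVG mechanism, namely its mean and covariance, and ask for the weakest condition on $(\Sigma,\Psi)$ under which it can be met privately. Our contributions are the following.

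- We define a budget that combines the precisions with the spectrum of the query, and give a mechanism that is private whenever the budget is $O(\epsilon^2)$.
- We prove a matching lower bound for all unbiased mechanisms, including those that read the raw data. It holds for every $m,n,\Sigma,\Psi$ and every spectrum.
- Under the hypotheses of [1], we show that the sharp condition bounds the sum of the $\min\{\gamma^2/s^2,\ln(1/\delta),mn\}$ largest precisions.
- We obtain a further polynomial gain when the number of records is moderate.

## 2 Prior Works

### 2.1 Basic Mechanisms

**Gaussian noise.** Balle and Wang [2] calibrate the Gaussian mechanism exactly. Yang et al. [3] deduce the necessary and sufficient condition for the MVG mechanism, which is the closest earlier improvement of [1]. Other spherical noises do better in low dimension [4, 5].

**$K$-norm noise.** The mechanism of Hardt and Talwar [6] gives pure privacy with variance of order $mns^2/\epsilon^2$ per entry. D'Orsi and Novikov [7] analyze its nuclear-norm version. A subsequent paper [8] soft-thresholds the noisy matrix to obtain optimal biased estimates. Both assume bounded sensitivity in *nuclear* norm. We assume it only in Frobenius norm, and we threshold before adding noise.

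**Local randomizers.** Duchi, Jordan and Wainwright [9] release a vector of norm at most $\gamma$ with variance $O(\gamma^2/\epsilon^2)$ in each direction, for $\epsilon\le 1$. We use a Gaussian form of their randomizer, as in [10].

### 2.2 Derived Mechanisms

Kamath et al. [11] remove clipping bias by releasing the remainder separately, and our mechanism follows this pattern. Envelopes of likelihoods are used to obtain pure privacy in [12, 13], and comparisons with sub-datasets are used in [14, 15]. Theorem 3 combines these two ideas.

### 2.3 Lower Bounds

Nikolov and Tang [16] show that Gaussian noise is nearly optimal for unbiased mean estimation, with a gap of order $\ln(1/\delta)$ in mean squared error. Wei, Bienstock and Polychroniadou [5] prove its optimality among additive mechanisms when the dimension tends to infinity at fixed small $\delta$.

**Summary.** The noise distributions that we use are known. To our knowledge, the spectral budget, the splitting that attains it, the matching lower bound and the bound of Theorem 3 are new.

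## 3 Background

### 3.1 Queries and Privacy

A dataset is an $N$-tuple of records from an arbitrary set, and neighbors differ in one record. The sensitivity $s_2(f)$ is the supremum of $\|f(X)-f(X')\|_F$ over neighbors. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for all neighbors and all events $S$.

**Definition 1.** Let $\Sigma,\Psi$ be positive definite. A mechanism is *$(\Sigma,\Psi)$-accurate* for $f$ if, for every $X$,
$$\mathbb E\,\mathcal A(X)=f(X),\qquad \operatorname{Cov}(\operatorname{vec}\mathcal A(X))\preceq\Psi\otimes\Sigma .$$

Such a mechanism estimates every linear function of $f(X)$ with mean squared error at most that of the MVG mechanism. Orthogonal changes of basis preserve sensitivity and singular values, so we take $\Sigma$ and $\Psi$ diagonal.

| Symbol | Meaning |
|---|---|
| $s>0$ | public upper bound on $s_2(f)$ |
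| $\alpha_1\ge\dots\ge\alpha_m$ | diagonal of $\Sigma^{-1}$ |
| $\beta_1\ge\dots\ge\beta_n$ | diagonal of $\Psi^{-1}$ |
| $p_{ij}=\alpha_i\beta_j$ | precision of cell $(i,j)$ |
| $\sigma(M)$ | spectrum of $M$: its singular values in non-increasing order |
| $L$ | $\ln(1/\delta)$, with $L=\infty$ if $\delta=0$ |

### 3.2 Gaussian Noise

Let $\epsilon_G(\mu,\delta)$ be the least $\epsilon\ge0$ such that
$$\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)\le\delta,$$
and put $\epsilon_G(0,\delta)=0$. Independent Gaussian noise with all precisions at most $p$ is $(\epsilon_G(s\sqrt p,\delta),\delta)$-DP [2]. The condition of [3] is $\epsilon\ge\epsilon_G(s\sqrt{p_{11}},\delta)$. The Gaussian tail bound gives $\epsilon_G(\mu,\delta)\le\mu\sqrt{2L}+\mu^2/2$.

### 3.3 Two Sources of Pure Privacy

Both lemmas are proved in Appendix A. We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 1.** If $W\in\mathbb R^{a\times b}$ has density proportional to $\exp(-\sqrt{a+b}\,\|W\|_*)$, then $\mathbb EW=0$ and $\operatorname{Cov}(\operatorname{vec}W)\preceq I$.

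**Lemma 2.** Let $\|x\|_2^2\le\bar Q$ and $T=\max\{1,\lceil2\pi\bar Q\rceil\}$. Let $\varphi$ be the standard Gaussian density, and draw $Y_1,\dots,Y_T$ independently from
$$\varphi(y)\Big(1+\sqrt{\pi/(2T)}\,\|x\|_2\operatorname{sign}\langle x,y\rangle\Big).$$
Then $\mathcal R(x)=T^{-1/2}\sum_jY_j$ has mean $x$ and covariance at most $I$. The log-likelihood ratio between any two such inputs is at most $2.76\sqrt{\bar Q}+7\bar Q$.

## 4 Spectral Splitting Mechanism: Differential Privacy with the Optimal Budget

**Definition 2 (Budget).** For a spectrum $\sigma$, let
$$w_{ij}(\sigma)=\min\Big\{s^2,\ \big(\sigma_{\min(i,j)}^2-|i-j|\,s^2\big)_+\Big\},$$
$$\mathcal B(\sigma)=\max\Big\{\sum_{i,j}p_{ij}v_{ij}\ :\ 0\le v_{ij}\le w_{ij}(\sigma),\ \ \sum_{i,j}v_{ij}\le s^2L\Big\}.$$

The mass $\sigma_l^2$ is spread along row $l$, and again along column $l$, starting at the diagonal with at most $s^2$ per cell. The budget charges for this mass in order of decreasing precision, up to a total mass of $s^2L$.

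Cut the rows into consecutive intervals $I_1,I_2,\dots$ as follows. If the first row of $I_a$ has precision $\hat\alpha_a$, the interval continues while $\alpha_i>\hat\alpha_a/2$. Define $J_b$ and $\hat\beta_b$ for the columns in the same way. Write $M_{ab}$ for the block of $M$ on $I_a\times J_b$, and put
$$q_{ab}=2\hat\alpha_a\hat\beta_b,\qquad\kappa_{ab}=\sqrt{|I_a|+|J_b|}.$$
Given $\lambda\ge0$, call a block *active* if $\hat\alpha_a\hat\beta_b>4\lambda$. Split an active block as $M_{ab}=H_{ab}+R_{ab}$, where $R_{ab}$ is $M_{ab}$ with its singular values clipped at $\kappa_{ab}s$. Let
$$Q(M)=\sum_{\text{active}}q_{ab}\|R_{ab}\|_F^2 .$$

**Definition 3 (Spectral splitting).** The parameters are $\lambda$ and a public bound $\bar Q\ge\sup_XQ(f(X))$. On input $M=f(X)$:

1. Add independent $\mathcal N(0,1/p_{ij})$ noise to each cell of the inactive blocks.
2. Draw an independent $W_{ab}$ from Lemma 1 for each active block.
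3. Apply $\mathcal R$ once to the concatenation of all $\sqrt{q_{ab}}\,R_{ab}$, obtaining blocks $Y_{ab}$.
4. On each active block, output $H_{ab}+(W_{ab}+Y_{ab})/\sqrt{q_{ab}}$.

**Theorem 1.** Let $0<\epsilon\le1$ and $c_0=1/20000$. There is a universal constant $C_0$ such that the following hold for all $m,n,\Sigma,\Psi,s$.

**(a)** Let $0\le\delta\le1/e$ and $s_2(f)\le s$. If
$$\mathcal B(\sigma(f(X)))\le c_0\epsilon^2\quad\text{for all }X,$$
then spectral splitting with $\lambda=c_0\epsilon^2/(s^2L)$ and $\bar Q=384c_0\epsilon^2$ is $(\Sigma,\Psi)$-accurate and $(\epsilon,\delta)$-DP.

**(b)** Let $0\le\delta\le(\epsilon/10)^3$, and let $\sigma$ be a spectrum with $\mathcal B(\sigma)>C_0\epsilon^2$. Then some query $f$, with $s_2(f)\le s$ and $\sigma_l(f(X))\le\sigma_l$ for all $l$ and $X$, has no $(\Sigma,\Psi)$-accurate $(\epsilon,\delta)$-DP mechanism.

Part (a) follows from a guarantee that holds at every privacy level.

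**Theorem 2.** Spectral splitting is $(\Sigma,\Psi)$-accurate. It is $(\epsilon,\delta)$-DP whenever
$$\epsilon\ \ge\ \epsilon_G\big(s\sqrt{\min\{4\lambda,p_{11}\}},\delta\big)+4.2\sqrt{\bar Q}+7\bar Q.\tag{1}$$
Moreover, every matrix $M$ satisfies
$$Q(M)\le384\sum_{p_{ij}>\lambda}p_{ij}\,w_{ij}(\sigma(M)).\tag{2}$$

*Proof sketch.* Complete proofs are in Appendices A and B. The part $H_{ab}$ has low rank and is a 1-Lipschitz function of the block, so its nuclear sensitivity is small. The part $R_{ab}$ has small norm, so a local randomizer handles it. Clipping at $\kappa_{ab}s$ lets the single quantity $Q$ control both costs.

For the lower bound, we map a cube of dimension about $L$ into banded matrices with the prescribed spectrum. A net of the cube forms a graph that satisfies a dimension-free Poincaré inequality and has degree below $\delta^{-1/3}$. Privacy along its edges forces two *independent* vertices to have close output distributions, although their query values are far apart. ∎

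**Remark 1.** For $\lambda=p_{11}$ no block is active, and we may take $\bar Q=0$. The mechanism is then the MVG mechanism, and (1) is exactly the condition of [3]. So the best choice of $\lambda$ is never worse than [3], even in its constant. The choice $\lambda=0$ gives pure privacy.

## 5 Directional Noise

### 5.1 Bounded Frobenius Norm

Let $\|p\|_{(k)}$ be the maximum of $\sum p_{ij}x_{ij}$ over $0\le x_{ij}\le1$ with $\sum x_{ij}\le k$. For integer $k$ it is the sum of the $k$ largest precisions.

**Corollary 1.** With $k=\min\{\gamma^2/s^2,\ L,\ mn\}$,
$$s^2\|p\|_{(k)}\le\sup_{\|\sigma\|_2\le\gamma}\mathcal B(\sigma)\le2s^2\|p\|_{(k)}.$$

*Proof.* We have $w_{ij}\le s^2$ and $\sum w_{ij}\le2\gamma^2$. For the upper bound, take $x=v/(2s^2)$.

For the lower bound, fill $x$ greedily in order of decreasing $p_{ij}$, breaking ties by increasing $i+j$. If $x_{ij}>0$, every other cell $(i',j')$ with $i'\le i$ and $j'\le j$ is full. Put $\sigma_l^2=s^2\sum_{\min(i,j)=l}x_{ij}$. This sequence is non-increasing, $\|\sigma\|_2\le\gamma$, and $w_{ij}(\sigma)\ge s^2x_{ij}$. Hence $v=s^2x$ is feasible. ∎

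Under the hypotheses of [1], and in the range of Theorem 1(b), the sharp condition is therefore $s^2\|p\|_{(k)}\lesssim\epsilon^2$. Precision can indeed be traded between directions. For $k\ge1$, one cell can have precision of order $\epsilon^2/s^2$ if the others have $k$ times less.

### 5.2 Equal Precisions

**Corollary 2.** Let $m\le n$, $\epsilon\le1$ and $\delta\le(\epsilon/10)^3$. Let $\mathcal S$ be a set of spectra, closed under coordinatewise decrease. Consider all queries with sensitivity at most $s$ and spectra in $\mathcal S$. The infimum of the $V$ for which each has a $(VI,I)$-accurate $(\epsilon,\delta)$-DP mechanism is, up to universal factors,
$$\frac1{\epsilon^2}\min\Big\{s^2L,\ \ \sup_{\sigma\in\mathcal S}\sum_l\min\{\sigma_l^2,ns^2\}\Big\}.$$

*Proof.* Here $\mathcal B(\sigma)=\min\{s^2L,\sum w_{ij}\}/V$. The cells with $\min(i,j)=l$ have total weight between $\min\{\sigma_l^2,(n-l+1)s^2\}$ and $2\min\{\sigma_l^2,ns^2\}$. Keeping only $l\le\lceil m/2\rceil$ in the lower bound, we see that $\sum w_{ij}$ is between $1/4$ and $2$ times $\sum_l\min\{\sigma_l^2,ns^2\}$. Apply Theorem 1. ∎

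On the nuclear ball of radius $\gamma$, the supremum has order $\min\{\gamma^2,\gamma s\sqrt n,mns^2\}$. The middle upper bound follows from $\min\{x^2,y^2\}\le xy$. For the lower bound, take one singular value $\gamma$ if $\gamma\le s\sqrt n$. Otherwise take $\min\{m,\lfloor\gamma/(s\sqrt n)\rfloor\}$ singular values equal to $s\sqrt n$.

### 5.3 Datasets of Moderate Size

Like the theorem of [1], Theorem 1 does not involve $N$, and the query in part (b) has very many records. When $N$ is moderate, the dependence on $\gamma$ improves from quadratic to linear.

**Theorem 3.** There is a universal $c_1>0$ such that the following holds for $0<\epsilon\le1$. Let $f$ be any query on $N$ records with $s_2(f)\le s$ and $\sup_X\|f(X)\|_F\le\gamma$. If
$$\gamma s\,\|\Sigma^{-1}\|_{\rm op}\|\Psi^{-1}\|_{\rm op}\le\frac{c_1\epsilon^2}{\ln(eN/\epsilon)},$$
then $f$ has a $(\Sigma,\Psi)$-accurate $(\epsilon,0)$-DP mechanism.

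Conversely, let $\epsilon N\ge1$, $mn\ge3\epsilon N$ and $\gamma=Ns/2$. Then for some such query, every $(VI,I)$-accurate $(\epsilon,0)$-DP mechanism has $V\ge\gamma s/(256\epsilon)$.

The proof is in Appendix C.

## 6 Practical Implementation

Spectral splitting needs one singular value decomposition and one log-concave sample per active block. To sample the density $\varphi(y)(1+\theta\operatorname{sign}\langle x,y\rangle)$, draw a standard Gaussian $g$. Output $g$ with probability $(1+\theta\operatorname{sign}\langle x,g\rangle)/2$, and $-g$ otherwise. Our guarantees assume exact sampling.

For calibration it is better to bound $Q$ directly than to use (2). With equal precisions $1/V$ and $\lambda=0$ there is one block, and $\|M\|_*\le\gamma$ gives $Q(M)\le2\gamma s\sqrt{m+n}/V$. By (1), the variance
$$V=64\,\gamma s\sqrt{m+n}\,/\epsilon^2$$
suffices for $(\epsilon,0)$-DP when $\epsilon\le1$. This covers all positive semidefinite queries of trace at most $\gamma$.

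## 7 Comparison to Previous Works

The table gives the order of $\epsilon^2V$ for $n\times n$ queries with equal precisions and $\epsilon\le1$.

| Mechanism | Norm bounded by $\gamma$ | Allows $\delta=0$ | $\epsilon^2V$ |
|---|---|---|---|
| Exact MVG [3] | none | no | $s^2L$ |
| $K$-norm [6, 7] | none | yes | $n^2s^2$ |
| Local randomizer [9] | Frobenius | yes | $\gamma^2$ |
| Spectral splitting | nuclear | yes | $\min\{s^2L,\ n^2s^2,\ \gamma^2,\ \gamma s\sqrt n\}$ |
| Theorem 3 | Frobenius | yes | $\gamma s\ln(eN/\epsilon)$ |

At $\gamma=ns$ and $\delta=0$, the earlier mechanisms give $n^2s^2$. Spectral splitting gives $n^{3/2}s^2$ for every $N$, and Theorem 3 gives $ns^2\ln(eN/\epsilon)$.

## 8 Discussion and Future Works

**Scope.** Our lower bounds concern unbiased mechanisms and the worst query in a class. Biased estimators and particular queries can do better. The constants are not optimized, and we report no experiments. With equal precisions, Corollary 2 shows that the order of the Gaussian variance can be beaten uniformly in $N$ only when $\sum_l\min\{\sigma_l^2,ns^2\}\ll s^2L$.

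**Open questions.** We do not determine the optimal budget for large $\epsilon$. The mechanism of Theorem 3 examines exponentially many sub-datasets, and its two bounds differ by a factor of order $\ln(eN/\epsilon)/\epsilon$.

## 9 Conclusion

The accuracy of the MVG mechanism is attainable under a weaker condition than Gaussian noise permits. Up to a universal constant, that condition is a budget that weighs the directional precisions against the singular values of the query.

## References

1. T. Chanyaswad, A. Dytso, H. V. Poor, P. Mittal. MVG mechanism: Differential privacy under matrix-valued query. CCS 2018.
2. B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML 2018.
3. J. Yang, L. Xiang, W. Li, W. Liu, X. Wang. Improved matrix Gaussian mechanism for differential privacy. arXiv:2104.14808.
4. M. Joseph, A. Kulesza, A. Yu. Approximate differential privacy of the $\ell_2$ mechanism. ICML 2025.
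5. Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. ICML 2026.
6. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
7. T. d'Orsi, G. Novikov. On purely private covariance estimation. arXiv:2510.26717.
8. Settling pure differentially private covariance estimation. arXiv:2612.11336.
9. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
10. H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML 2022.
11. G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
12. C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.
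13. J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
14. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS 2023.
15. E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025.
16. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
17. S. Bobkov, C. Houdré, P. Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. Combinatorica, 2000.
18. A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Full Proof of Differential Privacy

### A.1 Proof of Lemma 1

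Assume $a\le b$ and put $\kappa=\sqrt{a+b}$. The law of $W$ is invariant under signed permutations of rows and of columns. Its entries are therefore centered and uncorrelated, with a common variance.

On $t_1>\dots>t_a>0$, the singular values have density
$$h(t)\propto e^{-\kappa\sum t_i}\prod_it_i^{b-a}\prod_{i<j}(t_i^2-t_j^2).$$
The vector fields $(t_ih)_i$ and $(t_i^2h)_i$ have no flux through the boundary, so their divergences integrate to zero. The first gives $\kappa\,\mathbb E\sum t_i=ab$. The second gives
$$\kappa\,\mathbb E\sum t_i^2=\mathbb E\Big[(b-a+2)\sum t_i+2\sum_{i<j}\frac{t_i^3-t_j^3}{t_i^2-t_j^2}\Big]\le(a+b)\,\mathbb E\sum t_i,$$
because each fraction is at most $t_i+t_j$. Thus $\mathbb E\|W\|_F^2\le ab$. ∎

### A.2 Proof of Lemma 2

Put $t=\sqrt{\pi\bar Q/2}$ and $\theta=t/\sqrt T\le1/2$. The perturbation of $\varphi$ is odd, so the formula defines a density with $\mathbb EY_jY_j^\top=I$. Also $\mathbb EY_j=x/\sqrt T$, since $\mathbb E|\mathcal N(0,1)|=\sqrt{2/\pi}$. This gives the mean and covariance.

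By convexity on $[0,1/2]$ and $T\le1+4t^2$, the log-likelihood ratio is at most
$$T\ln\frac{1+\theta}{1-\theta}\le(2\ln3)\,T\theta\le(2\ln3)\,t(1+2t)\le2.76\sqrt{\bar Q}+7\bar Q.\qquad∎$$

### A.3 Proof of Theorem 2

*Accuracy.* The lemmas show that the output is unbiased. On the active cells, its error is a sum of two independent terms, each with covariance at most $\operatorname{diag}(1/q_{ab})$. We have $2/q_{ab}\le1/p_{ij}$ throughout the block. The inactive cells have independent errors of variance $1/p_{ij}$.

*Privacy.* The output is a function of three independent releases: the noisy inactive cells, the blocks $Y_{ab}$, and the blocks $H_{ab}+W_{ab}/\sqrt{q_{ab}}$.

Inactive cells have $p_{ij}\le\min\{4\lambda,p_{11}\}$, so the first release costs the Gaussian term of (1). The second costs $2.76\sqrt{\bar Q}+7\bar Q$ by Lemma 2.

For the third, $R_{ab}$ is the Frobenius projection of $M_{ab}$ onto an operator-norm ball. The residual of a projection onto a closed convex set is 1-Lipschitz, so $\|H_{ab}-H'_{ab}\|_F\le\|M_{ab}-M'_{ab}\|_F$. The rank $r_{ab}$ of $H_{ab}$ satisfies $r_{ab}\kappa_{ab}^2s^2\le\|R_{ab}\|_F^2$. For neighbors, the log-likelihood ratio is therefore at most
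$$\sum\kappa_{ab}\sqrt{q_{ab}}\,\|H_{ab}-H'_{ab}\|_*\le\sum\kappa_{ab}\sqrt{q_{ab}(r_{ab}+r'_{ab})}\,\|M_{ab}-M'_{ab}\|_F\le\sqrt{2\bar Q},$$
by Cauchy–Schwarz. Basic composition proves (1).

*Proof of (2).* Rescale so that $s=1$, and write $\sigma=\sigma(M)$. The function $\psi(x)=x\mathbf 1\{x>4\lambda\}$ is non-decreasing and satisfies $\psi(x/2)\le\psi(x)/2$. Submatrices satisfy $\sigma_l(M_{ab})\le\sigma_l$, and $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. Hence $Q(M)\le2(Q_1+Q_2)$, where
$$Q_1=\sum_l\ \sum_{a:|I_a|\ge l}\ \sum_{b:|J_b|\ge l}\psi(\hat\alpha_a\hat\beta_b)\min\{\sigma_l^2,|J_b|\},$$
and $Q_2$ has $|I_a|$ in the minimum instead. By symmetry, it suffices to bound $Q_1$ by $96$ times the sum in (2).

Fix $l$ and put $h=\lceil l/2\rceil$. An interval with $|I_a|\ge l$ contains an index at least $l$, so $\hat\alpha_a\le2\alpha_h$. Since $\hat\alpha_{a+1}\le\hat\alpha_a/2$, the sum of $\psi(\hat\alpha_a\hat\beta_b)$ over these $a$ is at most $2\psi_b$, where $\psi_b=\psi(2\alpha_h\hat\beta_b)$.

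Let $J'_b=\{j\in J_b:j\ge h\}$. If $|J_b|\ge l$, then $|J'_b|\ge|J_b|/2$. So the $l$-th term of $Q_1$ is at most
$$4\sum_b\psi_b\min\{\sigma_h^2,|J'_b|\}.\tag{3}$$

Put $\omega_b=\sum_{j\in J'_b}w_{hj}$. Let $b_0$ be the first index with $\sum_{b\le b_0}|J'_b|\ge\sigma_h^2$, or $\infty$ if there is none. For $b<b_0$ we have $\omega_b=|J'_b|$. If $b_0$ is finite, then $\sum_{b\le b_0}\omega_b=\sigma_h^2$, and
$$\sum_{b\ge b_0}\psi_b\sigma_h^2\le2\psi_{b_0}\sigma_h^2\le2\sum_{b\le b_0}\psi_b\omega_b .$$
Thus (3) is at most $12\sum_b\psi_b\omega_b$.

For $j\in J_b$ we have $\psi_b\le\psi(4p_{hj})=4p_{hj}\mathbf 1\{p_{hj}>\lambda\}$. So (3) is at most $48\sum_{j:\,p_{hj}>\lambda}p_{hj}w_{hj}$. Each $h$ arises from at most two values of $l$, which gives the factor $96$. ∎

### A.4 Proof of Theorem 1(a)

Fix $X$, and let $v_{ij}=w_{ij}\mathbf 1\{p_{ij}>\lambda\}$. If $\sum v_{ij}>s^2L$, scaling $v$ down to total mass $s^2L$ would give $\mathcal B>\lambda s^2L=c_0\epsilon^2$. So $v$ is feasible, and (2) gives $Q(f(X))\le\bar Q=0.0192\,\epsilon^2$.

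Since $L\ge1$, the Gaussian term of (1) is at most $\sqrt{8c_0}\,\epsilon+2c_0\epsilon^2\le0.03\,\epsilon$. The other two terms total at most $0.72\,\epsilon$. ∎

## Appendix B. Full Proof of Necessity

We use two standard facts.

- For the uniform law on $[0,1]^k$ and Lipschitz $F$, we have $\operatorname{Var}F\le\pi^{-2}\,\mathbb E\|\nabla F\|_2^2$.
- An $a\times b$ matrix with entries $\eta_{ij}c_{ij}$, where the $\eta_{ij}$ are independent uniform signs and the constants satisfy $|c_{ij}|\le c$, has expected operator norm at most $c\sqrt{\pi/2}(\sqrt a+\sqrt b)$. This follows from the contraction principle, comparison with Gaussians, and Gordon's bound [19].

### B.1 A Graph on the Cube

Fix $t=10^{-3}$. For a function $g$ on a graph, let $g^+(u)$ be its maximum over $u$ and the neighbors of $u$. Part (ii) below is an inequality of the type studied in [17].

**Lemma 3.** For every $k\ge1$ there is a finite connected graph with vertices in $[0,1]^k$, edges of length at most $5$, and degree at most $10001^k$. It carries a probability measure $\nu$ such that:

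(i) for independent $u,u'\sim\nu$ and each coordinate $c$, $\Pr[|u_c-u'_c|<t]\le6t$;

(ii) every real function $g$ satisfies $\operatorname{Var}_\nu g\le(5/4)^2\,\mathbb E_\nu(g^+-g)^2$.

*Proof.* Take a maximal $t$-separated subset of the cube, and join points at distance at most $5$. The graph is connected, and comparing volumes bounds its degree by $(1+10/t)^k$. Let $\nu$ be the law of the vertex nearest to a uniform point. Rounding moves a point by at most $t$, which gives (i).

Let $A,A'$ be disjoint vertex sets with no edge between them. Their preimages under rounding are at distance at least $4$. Apply the Poincaré inequality to $\min\{1,d/4\}$, where $d$ is the distance to the preimage of $A$. Since $16\pi^2>150$,
$$\nu(A)\nu(A')\le\big(1-\nu(A)-\nu(A')\big)/150 .$$
For any function $G$, take $A=\{G>\tau\}$ and $A'=\{G^+\le\tau\}$, and integrate over $\tau$:
$$\mathbb E\big(G(u)-G^+(u')\big)_+\le\mathbb E(G^+-G)/150 .$$

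Assume $\mathbb Eg=0$, and put $G=g|g|$ and $D=g^+-g$. Then
$$(g(u)-g^+(u'))_+^2\le2(G(u)-G^+(u'))_+,\qquad G^+-G\le D(2|g|+D).$$
In $L^2(\nu)$ we have $\|g\|^2=\mathbb E(g(u)-g(u'))_+^2$. The triangle and Cauchy–Schwarz inequalities give
$$\|g\|\le\|D\|+\sqrt{(2\|g\|\|D\|+\|D\|^2)/75}.$$
If $\|D\|<0.8\|g\|$, the right side is less than $0.98\|g\|$, which is impossible. ∎

### B.2 Proof of Theorem 1(b)

Rescale so that $s=1$. If $\delta=0$, replace it by a positive $\delta\le(\epsilon/10)^3$ with $L\ge\sum w_{ij}$. This leaves $\mathcal B(\sigma)$ unchanged and only weakens the privacy requirement.

*Step 1: the graph and the bins.* Let $k_0$ be the largest integer with $10001^{k_0}\le\delta^{-1/3}/5$, and put $k=\max\{1,k_0\}$. Since $L\ge\ln1000$, we have $k_0\ge0$ and $k\ge(k_0+1)/2\ge L/200$.

If $k_0\ge1$, use the graph of Lemma 3, and let $u,u'$ be independent samples from $\nu$. If $k_0=0$, use the single edge $\{0,1\}$ and let $(u,u')=(0,1)$. In both cases the maximum degree $d$ satisfies
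$$2\delta d\le0.4\,\delta^{2/3}\le0.004\,\epsilon^2.\tag{4}$$

Take a maximizer $v$ in Definition 2. After transposing if necessary, the cells with $j\ge i$ carry at least half of the objective. Set the other cells to zero and divide $v$ by $400$. Now
$$\sum v_{ij}\le k/2,\qquad S:=\sum p_{ij}v_{ij}\ge\mathcal B(\sigma)/800 .$$
Put each cell in its own bin, and merge two bins whenever their combined $v$-mass is at most $1$. If $k'\ge2$ bins remain, the total mass exceeds $k'/2$. So at most $k$ bins remain. Let $c(i,j)\in\{1,\dots,k\}$ be the bin of cell $(i,j)$.

With independent uniform signs $\eta_{ij}$, define
$$x(u)_{ij}=\eta_{ij}\sqrt{v_{ij}}\;u_{c(i,j)} .$$
The map $x$ is 1-Lipschitz from the Euclidean to the Frobenius norm.

*Step 2: enforcing the spectrum.* Give a row $i\le\min(m,n)$ with $\sigma_i>0$ the level $z\in\mathbb Z$ for which $2^{z-1}<\sigma_i^2\le2^z$. Put $\ell=\max\{1,2^z\}$. In such a row $v_{ij}\le2^z/\ell$, and $v_{ij}=0$ unless $i\le j<i+\ell$.

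Cut each level into consecutive strips of $\ell$ rows, the last possibly shorter. The *window* of a strip starting at row $i_0$ consists of its rows and the existing columns in $[i_0,i_0+2\ell)$. The windows are disjoint and cover the support of $v$.

Let $K$ be the convex set of matrices that vanish outside the windows and have operator norm at most $1000\cdot2^{z/2}$ on each window of level $z$. Let $\Pi$ be the Frobenius projection onto $K$. It is 1-Lipschitz and acts on each window separately.

Each column meets at most two windows of any level. For $M\in K$, the rows of level $z$ therefore have squared operator norm at most $2\cdot10^6\cdot2^z$. Summing over levels, the rows with index at least $l$ have squared operator norm at most $8\cdot10^6\sigma_l^2$. The other rows have rank less than $l$, so $\sigma_l(M)\le3000\,\sigma_l$. Put $F(u)=\Pi(x(u))/3000$.

*Step 3: separation.* For fixed $u$, a window of $x(u)$ at level $z$ has expected operator norm at most $4\cdot2^{z/2}$. So $\Pi$ changes it with probability at most $0.004$.

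Call a cell in the support of $v$ *bad* if $\Pi$ changes its window in $x(u)$ or $x(u')$, or if $|u_{c(i,j)}-u'_{c(i,j)}|<t$. Each cell is bad with probability at most $0.014$. By Markov's inequality, bad cells carry more than half of $S$ with probability at most $0.028$. Fix signs for which this holds conditionally. Then, with probability at least $0.97$ over $(u,u')$,
$$\Delta^2:=\sum p_{ij}\big(F(u)-F(u')\big)_{ij}^2\ \ge\ \frac{t^2S}{2\cdot3000^2}.\tag{5}$$

*Step 4: the query.* We realize the graph with binary records and average over datasets with the same answer, as in [18]. Orient each edge $e=(e^-,e^+)$ and fix a root $u_0$. A dataset holds $2H$ bits for each edge, where $H$ is a large integer. Let $h_e$ be the number of ones among them minus $H$, and define
$$f(X)=\frac1{3000}\,\Pi\Big(x(u_0)+\sum_eh_e\big(x(e^+)-x(e^-)\big)\Big).$$
This query has sensitivity at most $5/3000$ and the required spectrum. Encode an integer vector $h$ by placing the ones first for each edge.

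Fix a spanning tree, and let $h^u$ be the signed indicator of the tree path from $u_0$ to $u$. Then $\xi_e=h^{e^-}+\mathbf 1_e-h^{e^+}$ is a circulation. Let $X_u$ encode $h^u+\sum_en_e\xi_e$, where the $n_e$ are independent and uniform on $\{1,\dots,\lceil1/\delta\rceil\}$. Choose $H$ larger than the absolute value of every entry that can occur.

By telescoping, $f(X_u)=F(u)$ always. Adding $\mathbf 1_e$ to the vector of $X_{e^-}$ gives the vector of $X_{e^+}$ with $n_e$ increased by one. So these two random datasets can be coupled to be neighbors with probability at least $1-\delta$.

Suppose $\mathcal A$ is $(\Sigma,\Psi)$-accurate and $(\epsilon,\delta)$-DP. The law $P_u$ of $\mathcal A(X_u)$ has mean $F(u)$ and covariance at most $\Psi\otimes\Sigma$. Laws at adjacent vertices satisfy the privacy inequality with parameters $(\epsilon,2\delta)$.

*Step 5: closeness of the outputs.* Let $g_u$ be the square root of the density of $P_u$ with respect to a common dominating measure. At each output,
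$$0\le g_u^+-g_u\le(e^{\epsilon/2}-1)g_u+\Big(\sum_{\tilde u\sim u}(g_{\tilde u}^2-e^\epsilon g_u^2)_+\Big)^{1/2}.$$
Each summand integrates to at most $2\delta$. By (4), $\|g_u^+-g_u\|_{L^2}\le0.72\,\epsilon$.

Let $A=\langle g_u,g_{u'}\rangle\in[0,1]$. Integrating Lemma 3(ii) over outputs gives
$$\mathbb E(1-A)=\int\operatorname{Var}_\nu g\le0.81\,\epsilon^2 .$$
The bound $\mathbb E(1-A)\le0.81\epsilon^2$ also holds for the single edge, where $2(1-A)=\|g_0^+-g_0\|^2+\|g_1^+-g_1\|^2$. So $1-A\le0.9\epsilon^2$ with probability at least $0.1$. Fix a pair that satisfies both this and (5). Note that $A\ge0.1$.

*Step 6: conclusion.* Multiply cell $(i,j)$ of the output by $\sqrt{p_{ij}}$, and project onto the direction of the difference of the two means. The resulting statistic $Z$ has variance at most $1$ under $P_u$ and $P_{u'}$, and its means satisfy $\mu-\mu'=\Delta$. Therefore
$$A\Delta=\langle(Z-\mu')g_{u'},\,g_u-Ag_{u'}\rangle-\langle(Z-\mu)g_u,\,g_{u'}-Ag_u\rangle\le2\sqrt{1-A^2}.$$
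Thus $\Delta^2\le8(1-A)/A^2\le720\,\epsilon^2$. Together with (5) and $\mathcal B(\sigma)\le800S$, this gives $\mathcal B(\sigma)\le C_0\epsilon^2$ for a universal $C_0$. ∎

## Appendix C. Proof of Theorem 3

*The mechanism.* Let $F(X)_{ij}=2\sqrt{p_{ij}}\,f(X)_{ij}$, and let $\varphi_X$ be the density of $\mathcal N(F(X),I)$. For $S\subseteq\{1,\dots,N\}$, let $X^S$ be $X$ with the records in $S$ replaced by one fixed record. With $a=\epsilon/8$, define
$$q_X=\min_Se^{a|S|}\varphi_{X^S},\qquad h_X=\max_Se^{-a|S|}q_{X^S}.$$

The first definition gives $q_X\le e^aq_{X^{\{i\}}}$. Suppose $X$ and $X'$ differ only in record $i$, and put $S'=S\cup\{i\}$. Then $X^{S'}=(X')^{S'}$, so
$$e^{-a|S|}q_{X^S}\le e^{2a}e^{-a|S'|}q_{(X')^{S'}}\le e^{2a}h_{X'}.$$
Hence $h_X\le e^{2a}h_{X'}$, and sampling from $h_X/\int h_X$ is $(\epsilon/2,0)$-DP.

*Its moments.* Let $E_S=\{|\ln(\varphi_X/\varphi_{X^S})|>a|S|\}$. Since $q_X\le h_X\le\max_Se^{-a|S|}\varphi_{X^S}$,
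$$|h_X-\varphi_X|\le\sum_{S\ne\emptyset}(\varphi_X+\varphi_{X^S})\mathbf 1_{E_S}.$$

The distance $\|f(X)-f(X^S)\|_F$ is at most both $s|S|$ and $2\gamma$. So $r^2:=\|F(X)-F(X^S)\|_F^2\le\kappa|S|$, where $\kappa=8\gamma sp_{11}$. For small $c_1$ we have $\kappa\le a$. Under the two Gaussians the log-ratio is $\mathcal N(\pm r^2/2,r^2)$. Thus $E_S$ has probability at most $2\exp(-a^2|S|/(8\kappa))$ under either.

For a unit vector $z$, let $Z=\langle z,y-F(X)\rangle$. Under either Gaussian, $\mathbb E(1+Z^2)^2=O(|S|^2)$. By Cauchy–Schwarz, with a universal $C$,
$$\int(1+Z^2)\,|h_X-\varphi_X|\le C\sum_{j\ge1}jN^je^{-a^2j/(16\kappa)}\le\frac{\epsilon}{100}.$$
The last inequality holds for small $c_1$, because $a^2/(16\kappa)\ge\ln(eN/\epsilon)/(8192c_1)$.

The sample therefore has covariance at most $2I$, and its bias $b(X)$ has norm at most $\epsilon/100$. Add an independent $\mathcal R(-b(X))$ with $\bar Q=(\epsilon/100)^2$. By Lemma 2 this costs less than $\epsilon/2$. The sum has mean $F(X)$ and covariance at most $3I$. Dividing cell $(i,j)$ by $2\sqrt{p_{ij}}$ gives the required mechanism.

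*The converse.* This is the packing argument of [6]. Let $f$ sum $N$ records from the Frobenius ball of radius $s/2$, so that its range is the ball of radius $\gamma$. Take a subspace of dimension $k=\lceil3\epsilon N\rceil\le4\epsilon N$. In it, that ball contains $2^k$ points at mutual distances at least $\gamma/2$.

Suppose $V\le\gamma^2/(32k)$. When the true answer is one of these points, the projected output is at distance less than $\gamma/4$ from it with probability at least $1/2$. By group privacy, each of these disjoint events has probability at least $e^{-\epsilon N}/2$ on any fixed dataset. But $2^ke^{-\epsilon N}/2>1$, a contradiction. Hence $V\ge\gamma^2/(128\epsilon N)=\gamma s/(256\epsilon)$. ∎
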